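# Calibration and Balance for Many Groups: The Approximability of Fair Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score is fair in the sense of Kleinberg, Mullainathan, and Raghavan (KMR) if it is calibrated within groups and balanced for the positive and negative classes. Such scores exist when base rates are equal, and KMR asked whether one of minimum loss can be found in polynomial time. We determine how well this problem can be solved when the number of groups is part of the input and every fairness condition must hold exactly. In KMR's model, where the features determine the probability of a positive label, the problem is NP-hard. Nevertheless, one linear program gives an exactly fair score within $\varepsilon$ of the minimum loss, in time polynomial in the input size and $1/\varepsilon$. When label probabilities may also depend on the group, the best polynomial-time approximation ratio is exactly $2$ unless P = NP. More precisely, if some fair score explains a fraction $r$ of the label variance, we can find one that explains $r^2$, and improving on $r^2$ by any constant is NP-hard for every rational $r\in(0,1)$.

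## 1 Introduction

Risk scores inform decisions in lending, medicine, and criminal justice. Three requirements recur in debates about their fairness. A score should mean the same probability in every group. People with a positive outcome should receive the same average score in every group, and so should people with a negative outcome. Kleinberg et al. (2017) proved that these requirements are compatible only if the outcome is perfectly predictable or the groups have equal base rates.

How useful can a fair score be in the second case? The constant score is fair but carries no information, while the Bayes optimal score is usually unbalanced. KMR left open whether a fair score of minimum loss can be computed in polynomial time, and even whether one can efficiently decide if a non-constant fair score exists (Kleinberg et al., 2017, Section 4). They work with two groups and note that their definitions extend to more. Since fairness is often required across many subpopulations at once, we study their question with no bound on the number of groups:

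> *How close to the minimum loss can a polynomial-time algorithm get, if its score must be exactly calibrated and exactly balanced in every group?*

The difficulty is that the score values are unknowns, and they multiply the assignment probabilities in the calibration constraints. Restricting the values to a grid gives a linear program. However, rounding a fair score to the grid breaks equality constraints, and with many groups these constraints can be arbitrarily ill-conditioned.

Our first contribution resolves this difficulty in KMR's model. At a small cost in loss, any sufficiently informative fair score can be changed so that every person receives their true risk with a probability bounded away from zero. The bound depends neither on the number of groups nor on any condition number, and this reserve absorbs all rounding errors. The result is a fully polynomial additive approximation scheme whose output is exactly fair (Theorem 1). We also show that exact minimization is NP-hard, as is reaching accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ (Theorem 2).

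Our second contribution concerns arbitrary joint distributions of features, labels, and groups. Here a two-valued fair score achieves at most twice the minimum loss (Proposition 2). We prove that this guarantee is optimal, both in the worst case and at every level of achievable accuracy (Theorem 3). Thus KMR's assumption that the group adds no information about the label, which is harmless for their impossibility theorem, determines whether an approximation scheme exists.

### Related Work

The closest work is Kleinberg et al. (2017). They prove NP-completeness for deciding whether a non-trivial *deterministic* fair score exists. That result does not cover randomized scores, which are the subject of their open question and of this paper. We know of no published approximation guarantee or hardness result for the randomized problem.

Several papers obtain algorithms by changing the requirements. Hardt et al. (2016) drop calibration and impose equalized odds. Pleiss et al. (2017) keep calibration and equalize one error cost by group-dependent randomization. Reich and Vijaykumar (2021) require calibration of the score and equal error rates of the thresholded decision, using one linear program per group on discretized scores. Canetti et al. (2019) and Benger and Ligett (2026) turn calibrated scores into decisions with equal predictive values. Work on large families of groups (Hébert-Johnson et al., 2018; Kearns et al., 2018) allows small violations of the constraints. Our scores use only the features and satisfy all three KMR conditions exactly.

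Wang et al. (2023) describe the classifiers available to a learner as garblings, in the sense of Blackwell (1953), of the experiment that maps group and label to features. They observe that this description is linear for finite feature spaces, and we use it in our linear programs. The factor two that arises from sampling a label is familiar from Cover and Hart (1967). Both of our reductions enforce integrality through a single quadratic equation. This idea comes from Pardalos and Vavasis (1991) and Matsui (1996), and our version uses the inequalities of McCormick (1976).

## 2 Preliminaries

We first describe instances and scores, and then the fairness conditions.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the $i$-th unit vector. The $i$-th coordinate of $x$ is $x_i$ or $x(i)$. The symbol $\odot$ denotes the entrywise product, and $\mathbb E_s$ denotes expectation within group $s$.

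### Risk Scores as Garblings

A person has a feature $X\in[n]$, a label $Y\in\{0,1\}$, and a group $S\in[k]$. An *instance* consists of rational $k\times n$ matrices
$$A_{si}=\Pr(X=i\mid S=s),\qquad B_{si}=\Pr(X=i,\,Y=1\mid S=s).$$
We assume that $A$ has no zero column and that base rates are equal: $B\mathbf 1=\rho\mathbf 1$ with $0<\rho<1$. Only these conditional distributions are used, so the rows may also describe overlapping groups.

The instance is in the *KMR model* if $B_{si}=A_{si}p_i$ for some $p\in[0,1]^n$. Without this assumption, we speak of the *general model*.

A *score* $V$ is a randomized function of $X$ with finitely many values. It is specified by *bins* $(v_j,x^j)$, where $v_j\in[0,1]$, $x^j\in\mathbb R^n_{\ge0}$, and $\sum_jx^j=\mathbf 1$. A person with feature $i$ enters bin $j$ with probability $x^j_i$ and receives the value $v_j$. The *mean vector* of the score is $m=\sum_jv_jx^j$, so $m_i=\mathbb E[V\mid X=i]$.

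### Calibration and Balance

A score is *fair* if it satisfies the three conditions in Table 1.

| Condition | Definition | Expression in terms of bins |
|---|---|---|
| Calibration within groups | In each group, a fraction $v_j$ of bin $j$ is positive | $Bx^j=v_jAx^j$ for all $j$ |
| Balance for the positive class | $\mathbb E_s[V\mid Y=1]$ does not depend on $s$ | $Bm\in\mathbb R\mathbf 1$ |
| Balance for the negative class | $\mathbb E_s[V\mid Y=0]$ does not depend on $s$ | $(A-B)m\in\mathbb R\mathbf 1$ |

*Table 1: The KMR conditions under equal base rates.*

**Proposition 1.** *A calibrated score satisfies $Am=\rho\mathbf 1$ and $(Bm)_s=\mathbb E_s[V^2]$. It is fair if and only if it has the same variance $\nu$ in every group, that is, $Bm=(\rho^2+\nu)\mathbf 1$. In that case, for every $s$,*
$$\mathbb E_s|Y-V|=2\,\mathbb E_s[Y(1-V)]=2\,\mathbb E_s[(Y-V)^2]=2\big(\rho(1-\rho)-\nu\big).\tag{1}$$
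*A mixture of fair scores is fair, and its variance is the corresponding average of their variances.*

## 3 Approximability of Fair Risk Scores

In this section, we define the optimization problem, give an approximation scheme for the KMR model, and show that exact optimization is hard. We then identify the approximation threshold of the general model. All proofs are in Appendix B.

**Definition 1.** The *loss* $L(V)$ of a fair score is the common value in (1). Its *explained variance* is $R(V)=\nu/(\rho(1-\rho))\in[0,1]$. We let $L^*=\inf L(V)$ and $R^*=\sup R(V)$ over all fair scores, so that
$$L^*=2\rho(1-\rho)(1-R^*).$$

This is KMR's loss, normalized per person. By (1), minimizing it is the same as minimizing the Brier loss.

### The KMR Model

In the KMR model, calibration of a bin $(v,x)$ depends only on its *residual* $(p-v\mathbf 1)\odot x$. Indeed,
$$(B-vA)x=A\big((p-v\mathbf 1)\odot x\big),\qquad p-m=\sum_j(p-v_j\mathbf 1)\odot x^j.\tag{2}$$
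The second identity shows that the residuals also determine balance and loss. We can therefore move a value $v$ and rescale $x$ so that the residual stays fixed. The only condition this can break is $\sum_jx^j=\mathbf 1$.

We say that a score *reveals* feature $i$ with probability $\xi$ if it contains the bin $(p_i,\xi\mathbf e_i)$. Such a bin has zero residual, so it can be resized to restore the sum. The following lemma shows that fairness always leaves room for these bins.

**Lemma 1.** *In the KMR model, suppose some fair score has variance $\nu>0$. Then some fair score reveals every feature with probability at least $\nu^2/(576(n+1)^2)$.*

Revealing every feature with the same probability would generally destroy balance. The proof instead reveals feature $i$ with probability proportional to $1/((p_i-v_1)(p_i-v_2))$, for two values $v_1,v_2$ with no $p_i$ between them. With this choice, the variance changes by the same amount in every group.

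For a positive integer $M$, divide each interval between consecutive distinct values of $p$ into $2M$ equal parts. Let $\mathcal G_M$ consist of the division points, all the $p_i$, and $\rho$.

**Lemma 2.** *In the KMR model, suppose a fair score reveals every feature with probability at least $1/M$. Then some fair score with values in $\mathcal G_M$ has the same loss.*

These lemmas justify Algorithm 1.

> **Algorithm 1.** Approximate the minimum-loss fair score.
>
> **Input:** $A$, $p$, and an accuracy $\varepsilon\in(0,1)$.
>
> **Initialize:** $M=\lceil 2304(n+1)^2/\varepsilon^2\rceil$.
>
> **Solve** the linear program in $\nu\in\mathbb R$ and $x^v\in\mathbb R^n_{\ge0}$, $v\in\mathcal G_M$:
> $$\max\ \nu\quad\text{s.t.}\quad\sum_vx^v=\mathbf 1,\qquad Bx^v=vAx^v\ \ \forall v,\qquad B\sum_vv\,x^v=(\rho^2+\nu)\mathbf 1.$$
>
> **Return:** the non-empty bins $(v,x^v)$.

**Theorem 1.** *For every instance in the KMR model, with any number of groups, Algorithm 1 returns an exactly fair score with rational entries and loss at most $L^*+\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$.*

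**Remark 1.** Suppose the instance is given as a list of $P$ people. If every $p_i\in\{0,1\}$, the score $p_X$ is fair and has zero loss. Otherwise, (1) gives $L^*\ge 2\max_s\mathbb E_s[p_X(1-p_X)]\ge P^{-2}$. Running Algorithm 1 with accuracy $\varepsilon/P^2$ then gives loss at most $(1+\varepsilon)L^*$ in polynomial time.

The next theorem shows that approximation is necessary.

**Theorem 2.** *There is a polynomial $Q$ such that, for KMR instances of bit length $\ell$, it is NP-hard to distinguish*
$$L^*=\tfrac16\qquad\text{from}\qquad L^*\ge\tfrac16+2^{-Q(\ell)}.$$
*This holds with $\rho=1/2$ and all $p_i\in\{0,1/2,1\}$. Hence, unless P = NP, a minimum-loss fair score cannot be found in polynomial time, and $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Theorem 1.*

Three risk levels are the fewest possible. With two levels, equal base rates force $p_X$ to have the same distribution in every group, so it is fair and optimal.

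### The General Model

Identity (2) is unavailable when label probabilities depend on the group. A different construction still applies. Given a fair score $V$, draw a prediction from $\mathrm{Bernoulli}(V)$. The joint distribution of this prediction and $Y$ depends only on the mean and variance of $V$, so it is the same in every group. We can search for such a prediction by linear programming:
$$\theta^*=\max\big\{\theta:\ h\in[0,1]^n,\ \ Ah=\rho\mathbf 1,\ \ Bh=(\rho^2+\theta\rho(1-\rho))\mathbf 1\big\}.\tag{3}$$

**Proposition 2.** *In the general model, $(\theta^*)^2\le R^*\le\theta^*$. An optimal solution of (3) yields a fair score $V$ with two bins such that*
$$R(V)\ge(R^*)^2,\qquad L(V)\le(1+R^*)L^*\le2L^*,\qquad L(V)\le L^*+\tfrac18.$$

In particular, the sign of $\theta^*$ decides whether a non-constant fair score exists. Although (3) considers only two bins, no efficient algorithm has a better guarantee.

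**Theorem 3.** *Fix a rational $r\in(0,1)$ and $0<\varepsilon<r-r^2$. In the general model with $\rho=1/2$, it is NP-hard to distinguish*
$$R^*\ge r-\varepsilon\qquad\text{from}\qquad R^*\le r^2,$$
*even if the instance is given as a list of people. Hence, for any constant $\varepsilon'>0$, no polynomial-time algorithm always returns a fair score of loss at most $(2-\varepsilon')L^*$ unless P = NP. The same holds for loss at most $L^*+1/8-\varepsilon'$.*

The reduction adds groups that are small perturbations of an existing distribution. Each one imposes an equation on every bin. Together, the equations allow one group to receive a very low score only if that value encodes a satisfying assignment. The main obstacle is that all added groups must also be balanced. We achieve this by cancelling their imbalance in three further bins, using quadratic interpolation.

**Remark 2.** The perturbations can be made inverse-polynomially small. The values $\Pr(Y=1\mid X=i,S=s)$ then differ between groups by at most any prescribed inverse polynomial. Thus Theorem 1 does not extend even to instances very close to the KMR model.

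## 4 An Illustrative Example

We give a small instance that separates the two algorithms. It is also the core of the proof of Theorem 3.

**Setup.** Fix $r\in(0,1)$ and take two groups with disjoint features. Group 1 has risks $0$ and $(1+r)/2$, with probabilities $r/(1+r)$ and $1/(1+r)$. Group 2 is its mirror image, with risks $1$ and $(1-r)/2$. Both base rates equal $1/2$.

**Results.** The score $p_X$ has variance $r/4$ in both groups. It is therefore fair, and $R^*=r$. Algorithm 1 attains this value because its grid contains every $p_i$.

Now consider a calibrated score with the same distribution in both groups. This includes every calibrated two-valued score and every calibrated score satisfying equalized odds. Group 1 forces $V\le(1+r)/2$, and group 2 forces $V\ge(1-r)/2$. Hence $R(V)\le r^2$. At $r=1/2$, the loss rises from $1/4$ to at least $3/8$.

Balance can therefore be much cheaper than equalized odds, because it allows the groups to have different score distributions. Theorem 1 recovers this advantage efficiently in the KMR model. Theorem 3 shows that recovering any constant part of it is hard in general.

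## 5 Final Remarks

We have determined the approximability of minimum-loss fair scoring when the number of groups is part of the input. In KMR's model, the problem is NP-hard but has a fully polynomial additive approximation scheme. For general distributions, the optimal ratio is $2$, and the optimal guarantee on explained variance is $r\mapsto r^2$.

These results have three limitations. First, our algorithms cover two groups, but our lower bounds use a growing number of groups, and we do not address exact optimization for fixed $k$. Second, the lower bounds concern exact fairness. If violations of size $\tau$ are allowed, rounding to a uniform grid gives a linear program of size polynomial in $1/\tau$. Third, like KMR, we assume the distribution is known. Remark 2 suggests that care is needed when label probabilities are estimated separately for each group.

## A Technical Background

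We use the polynomial-time solvability of rational linear programs and the following error bound.

**Lemma 3** (Hoffman, 1952; Schrijver, 1986, Theorem 10.5). *For every integer matrix $F$ there is $H\ge1$, with $\log H$ polynomially bounded in the bit length of $F$, with the following property. For each $y\ge0$, some $y'\ge0$ satisfies $Fy'=0$ and $\|y-y'\|_\infty\le H\|Fy\|_\infty$.*

Both reductions start from a 3-CNF formula $\Phi$ on $d$ variables, with three distinct variables in each clause. Deciding its satisfiability is NP-hard.

Let $\mathcal Q_\Phi\subseteq[0,1]^{4d+1}$ be the polytope with coordinates $(z_i,w_i,t_i,q_i)_{i\in[d]}$ and $\omega$, defined as follows. With constants $t_0=q_0=1$, require
$$4t_i=3z_i+t_{i-1},\qquad16q_i=9z_i+6w_i+q_{i-1},\qquad w_i\ge z_i+t_{i-1}-1.$$
For each clause, also require that $\omega$ be at most the sum of its three literal values, where a literal has value $z_i$ or $1-z_i$. Write $t=t_d$ and $q=q_d$.

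**Lemma 4.**

*(a) For $z\in\{0,1\}^d$, setting $w_i=z_it_{i-1}$ and $\omega=0$ gives a point of $\mathcal Q_\Phi$ with $q=t^2$. If $z$ satisfies $\Phi$, we may take $\omega=1$ instead.*

*(b) Every point of $\mathcal Q_\Phi$ has $t\ge4^{-d}$ and $q\ge t^2$. If $\Phi$ is unsatisfiable, then $q-t^2\ge16^{-d}\omega$.*

*Proof.* The recursions give $t\ge4^{-d}$ and
$$16(q_i-t_i^2)=9z_i(1-z_i)+6(w_i-z_it_{i-1})+(q_{i-1}-t_{i-1}^2).$$
In part (a), induction gives $q_i=t_i^2$, and the remaining constraints are immediate.

For part (b), the quantity $w_i-z_it_{i-1}$ is at least $-z_it_{i-1}$ and at least $-(1-z_i)(1-t_{i-1})$. Averaging these bounds with weights $1-z_i$ and $z_i$ gives $w_i-z_it_{i-1}\ge-z_i(1-z_i)$. Consequently,
$$q-t^2\ge3\cdot16^{-d}\sum_iz_i(1-z_i).$$
If $\Phi$ is unsatisfiable, a nearest Boolean vector to $z$ violates some clause. That clause gives $\omega\le\sum_i\min(z_i,1-z_i)\le2\sum_iz_i(1-z_i)$. ∎

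## B Omitted Proofs

### B.1 Proof of Proposition 1

Summing $Bx^j=v_jAx^j$ over $j$ gives $Am=\rho\mathbf 1$. Multiplying by $v_j$ before summing gives
$$(Bm)_s=\mathbb E_s[YV]=\mathbb E_s[V^2].$$
Hence each balance condition is equivalent to equality of the variances. Equation (1) follows by expanding $|Y-V|=Y+V-2YV$ and $(Y-V)^2=Y-2YV+V^2$.

A mixture is obtained by scaling the bins of each score and taking their union. This preserves calibration and averages the mean vectors. ∎

### B.2 Proof of Lemma 1

Let $m$ be the mean vector of the given score, and put $\varphi=(m-\rho\mathbf 1)/\nu$. By Proposition 1,
$$A\varphi=0,\qquad B\varphi=\mathbf 1,\qquad\|\varphi\|_\infty\le1/\nu.$$
Define
$$\chi_v=\mathbf 1+(v-\rho)\varphi,\qquad\psi_v(i)=\frac1{p_i-v}-\varphi_i,$$
the latter for $v\notin\{p_1,\dots,p_n\}$. Both vectors satisfy the calibration equation at $v$:
$$(B-vA)\chi_v=v\mathbf 1-v\mathbf 1=0,\qquad(B-vA)\psi_v=A\mathbf 1-(B-vA)\varphi=0.\tag{4}$$

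Let $g=\nu/(6(n+1))$ and $\eta=g/16$. The interval $(\rho,\rho+\nu/2)$ contains an open interval of length $3g$ with no $p_i$ in it. Let $v_1<v_2$ be the trisection points of that smaller interval. Then $v_2-v_1=g$, both points are at distance at least $g$ from every $p_i$, and no $p_i$ lies between them. Put $v_3=2\rho-v_1$ and $v_4=2\rho-v_2$. All four values lie in $[0,1]$, since $\nu\le\rho(1-\rho)$.

Consider the bins
$$\big(v_1,\tfrac14\chi_{v_1}+\eta\psi_{v_1}\big),\quad\big(v_2,\tfrac14\chi_{v_2}-\eta\psi_{v_2}\big),\quad\big(v_3,\tfrac14\chi_{v_3}\big),\quad\big(v_4,\tfrac14\chi_{v_4}\big),$$
together with $(p_i,\xi_i\mathbf e_i)$ for $i\in[n]$, where $\xi=\eta(\psi_{v_2}-\psi_{v_1})$.

*These bins form a calibrated score.* We have
$$\xi_i=\frac{\eta g}{(p_i-v_1)(p_i-v_2)}\ge\eta g=\frac{\nu^2}{576(n+1)^2},$$
because the denominator lies in $(0,1]$. Since $|v_j-\rho|\le\nu/2$, every entry of $\chi_{v_j}/4$ is at least $1/8$. For $j=1,2$, we also have $\eta\|\psi_{v_j}\|_\infty\le\eta(1/g+1/\nu)\le1/8$. Thus all bin vectors are non-negative. They sum to $\frac14\sum_j\chi_{v_j}=\mathbf 1$, and they are calibrated by (2) and (4).

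*The score is balanced.* Let $\nu_0=\frac14\sum_{j=1}^4(v_j-\rho)^2$, so that $\frac14\sum_jv_j\chi_{v_j}=\rho\mathbf 1+\nu_0\varphi$. The remaining contribution to coordinate $i$ of the mean vector is
$$\eta v_1\psi_{v_1}(i)-\eta v_2\psi_{v_2}(i)+p_i\xi_i=\eta\big[(p_i-v_2)\psi_{v_2}(i)-(p_i-v_1)\psi_{v_1}(i)\big]=\eta g\varphi_i.$$
The new mean vector is therefore $m'=\rho\mathbf 1+(\nu_0+\eta g)\varphi$. It satisfies $Bm'=(\rho^2+\nu_0+\eta g)\mathbf 1$, so the score is fair by Proposition 1. ∎

### B.3 Proof of Lemma 2

Remove the revealing bins and all empty bins. The remaining vectors sum to at most $(1-1/M)\mathbf 1$.

Let $(v,x)$ be a remaining bin. It has positive mass in some group, so calibration gives $\min_ip_i\le v\le\max_ip_i$. If $v$ equals some $p_i$, leave the bin unchanged.

Otherwise, $v$ lies strictly between two consecutive values of $p$, at distance $\Delta$ from each other. Their midpoint is a division point. Move $v$ toward this midpoint until it first meets a division point $v'$, and set
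$$x'_i=x_i\,\frac{p_i-v}{p_i-v'}.$$
The ratio is positive, since $v$ and $v'$ lie in the same open interval. It is at most $1$ if the move is away from $p_i$. If the move is toward $p_i$, then $|p_i-v'|\ge\Delta/2$ and $|v-v'|\le\Delta/(2M)$, so the ratio is at most $1+1/M$.

The new vectors therefore sum to at most $(1+1/M)(1-1/M)\mathbf 1\le\mathbf 1$. Reveal each feature with its remaining probability. Every moved bin has kept its residual, and revealing bins have zero residual. By (2), the new score is calibrated and has the original mean vector. By Proposition 1, it is fair and has the original loss. ∎

### B.4 Proof of Theorem 1

By Proposition 1, the feasible points of the linear program are exactly the fair scores with values in $\mathcal G_M$, and maximizing $\nu$ minimizes the loss. The constant score is feasible. The program has $O(n^4/\varepsilon^2)$ variables, polynomially many constraints, and rational coefficients of polynomial length. An exact rational optimum can thus be found in the stated time.

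Let $V$ be any fair score, with variance $\nu$. If $\nu\le\varepsilon/2$, the constant score has loss $L(V)+2\nu\le L(V)+\varepsilon$.

Otherwise, mix $V$ with the score of Lemma 1, giving the latter weight $\lambda=\varepsilon/(2\nu)<1$. The mixture is fair and has variance at least $(1-\lambda)\nu=\nu-\varepsilon/2$. It reveals every feature with probability at least
$$\frac{\lambda\nu^2}{576(n+1)^2}=\frac{\varepsilon\nu}{1152(n+1)^2}\ge\frac{\varepsilon^2}{2304(n+1)^2}\ge\frac1M.$$
Lemma 2 gives a feasible point of loss at most $L(V)+\varepsilon$. Taking the infimum over $V$ completes the proof. ∎

### B.5 Proof of Theorem 2

**A cone and a target.** Homogenize $\mathcal Q_\Phi$ with a coordinate $y_0$, and add a slack coordinate for every inequality other than non-negativity. This gives a cone
$$\mathcal K=\{y\in\mathbb R^N_{\ge0}:Ey=0\}$$
with $E$ an integer matrix. Every coordinate of $y\in\mathcal K$ is at most $3y_0$. We write $y_t,y_q,y_\omega$ for the coordinates corresponding to $t,q,\omega$.

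Define a target $\bar y$ with $\bar y_0=1$ as follows. Average the points of Lemma 4(a) over all $z\in\{0,1\}^d$, set $\bar y_\omega=2^{-d}$, and determine the slack coordinates from $E\bar y=0$. The averages are computable in polynomial time from the recursions, since $\bar z_i=1/2$ and $\bar w_i=\bar t_{i-1}/2$.

**The instance.** For every coordinate $l$ of $\mathcal K$, create a feature $l^-$ of risk $0$ and a feature $l^+$ of risk $1$. Assign them weights
$$\Gamma(0^-)=1+\bar y_t,\qquad\Gamma(q^+)=\bar y_q+\bar y_t,\qquad\Gamma=6\cdot4^d\ \text{ for all others}.$$
Add three *anchor* features $o_p$ of risk $p\in\{0,1/2,1\}$. The *anchor group* is uniform on these three features.

The other groups are indexed by pairs $(\alpha,\beta)$ of non-negative vectors. We use $(\mathbf e_l,\mathbf e_l)$ for each $l$, and the positive and negative parts of each row of $E$. Group $(\alpha,\beta)$ has mass
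$$\eta\alpha_l\Gamma(l^+)\ \text{ on }l^+,\qquad\eta\beta_l\Gamma(l^-)\ \text{ on }l^-,\qquad\tfrac13-4\eta\,\alpha\cdot\bar y\ \text{ on }o_{1/2}.$$
Its masses on $o_0$ and $o_1$ are chosen so that each label has probability $1/2$. All three anchor masses are affine in $\eta$ and equal $1/3$ at $\eta=0$. We can therefore choose a rational $\eta>0$ of polynomial length for which they are non-negative in every group.

For a bin $(v_j,x^j)$, define
$$y^{j-}_l=\Gamma(l^-)\,v_j\,x^j(l^-),\qquad y^{j+}_l=\Gamma(l^+)(1-v_j)\,x^j(l^+),\qquad D_j=\sum_px^j(o_p)\,|v_j-p|.$$
In group $s=(\alpha,\beta)$, the anchors contribute at most $D_j$ in absolute value to the calibration equation. Thus
$$\Big|\big((B-v_jA)x^j\big)_s-\eta\big(\alpha\cdot y^{j+}-\beta\cdot y^{j-}\big)\Big|\le D_j.\tag{5}$$
Their contribution to $\mathbb E_s[Y(1-V)]$ is within $\sum_jD_j$ of one quarter of the mass of $o_{1/2}$. Hence
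$$\Big|\mathbb E_s[Y(1-V)]-\tfrac1{12}-\eta\,\alpha\cdot\Big(\sum_jy^{j+}-\bar y\Big)\Big|\le\sum_jD_j.\tag{6}$$
Finally, the Brier loss of the anchor group is $\frac1{12}+\tau$, where
$$\tau=\tfrac13\sum_{j,p}x^j(o_p)(v_j-p)^2\in[0,1].$$
By (1), a fair score has loss $\frac16+2\tau$. By Cauchy–Schwarz, $\sum_jD_j\le3\sqrt\tau$.

**Satisfiable formulas.** For each $z\in\{0,1\}^d$, take the point of Lemma 4(a). Use $\omega=1$ for one satisfying assignment and $\omega=0$ for all other $z$. Let $y^z\in\mathcal K$ be the corresponding vector with $y^z_0=2^{-d}$, and let $t(z)$ be the point's value of $t$. Then $\sum_zy^z=\bar y$.

Create a bin for each $z$, with
$$v_z=\frac1{1+t(z)},\qquad x^z(l^-)=\frac{y^z_l}{\Gamma(l^-)v_z},\qquad x^z(l^+)=\frac{y^z_l}{\Gamma(l^+)(1-v_z)}.$$
The features $0^-$ and $q^+$ are used with total probability exactly one, because
$$\sum_z\frac{y^z_0}{v_z}=1+\bar y_t,\qquad\sum_z\frac{y^z_q}{1-v_z}=2^{-d}\sum_z\big(t(z)+t(z)^2\big)=\bar y_t+\bar y_q.$$
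Every other feature is used with probability at most one, since $y^z_l\le3\cdot2^{-d}$ and both $1/v_z$ and $1/(1-v_z)$ are at most $2\cdot4^d$.

Reveal all remaining mass, including the anchors. Then every $D_j$ is zero. The revealing bins have $y^{j\pm}=0$, and the other bins have $y^{z+}=y^{z-}=y^z\in\mathcal K$. By (5) and (6), every group is calibrated and has $\mathbb E_s[Y(1-V)]=1/12$. The score is fair, and $L^*=1/6$.

**Unsatisfiable formulas.** Take any fair score, with loss $\frac16+2\tau$. The non-negative solutions $(y^-,y^+)$ of all equations $\alpha\cdot y^+=\beta\cdot y^-$ are exactly the pairs $(y,y)$ with $y\in\mathcal K$. By (5) and Lemma 3, there are vectors $y^j\in\mathcal K$ with
$$\|y^j-y^{j\pm}\|_\infty\le\delta_j:=HD_j/\eta.$$
Applying (6) to the groups $(\mathbf e_l,\mathbf e_l)$ gives $\|\sum_jy^{j+}-\bar y\|_\infty\le(\tau+3\sqrt\tau)/\eta$. Therefore
$$\sum_j\delta_j\le\frac{3H\sqrt\tau}\eta,\qquad\Big\|\sum_jy^j-\bar y\Big\|_\infty\le\frac{(3H+4)\sqrt\tau}\eta.\tag{7}$$

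Let $G(a,b)=(\sqrt a+\sqrt b)^2$, which is monotone and homogeneous of degree one. We use three inequalities.

First, Cauchy–Schwarz with weights $v_j$ and $1-v_j$ gives
$$\Gamma(0^-)x^j(0^-)+\Gamma(q^+)x^j(q^+)\ge G(y^{j-}_0,y^{j+}_q).\tag{8}$$

Second, if $y^j\ne0$, Lemma 4(b) gives $y^j_0\ge y^j_q\ge16^{-d}y^j_0>0$. The two arguments of $G$ in (8) are then at least $1-\delta_j/y^j_q$ times $y^j_0$ and $y^j_q$, respectively. Since $G(y_0^j,y_q^j)\le4y_0^j$, we obtain
$$G(y^{j-}_0,y^{j+}_q)\ge G(y^j_0,y^j_q)-4\cdot16^d\delta_j.\tag{9}$$
This also holds when $y^j=0$ or $\delta_j>y^j_q$, because the right side is then non-positive.

Third, on $\mathcal Q_\Phi$ we have $2(\sqrt q-t)\ge q-t^2\ge16^{-d}\omega$. By homogeneity,
$$G(y^j_0,y^j_q)\ge y^j_0+y^j_q+2y^j_t+16^{-d}y^j_\omega.\tag{10}$$

Combine (8)–(10) and sum over $j$. The left side of (8) sums to $1+\bar y_q+2\bar y_t$. Using (7) and $\bar y_\omega=2^{-d}$, we get
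$$32^{-d}\le\big(5(3H+4)+12\cdot16^dH\big)\frac{\sqrt\tau}\eta.$$
Both $\log H$ and $\log(1/\eta)$ are polynomially bounded. Hence $2\tau\ge2^{-Q(\ell)}$ for a fixed polynomial $Q$, uniformly over all fair scores. ∎

### B.6 Proof of Proposition 2

For any fair score $V$, Proposition 1 shows that $h=m$ and $\theta=R(V)$ are feasible in (3). Thus $\theta^*\ge R^*\ge0$. Also $\theta^*\le1$, since $Bh\le\rho\mathbf 1$.

For an optimal $h$, take the two bins
$$\big(\rho+\theta^*(1-\rho),\ h\big),\qquad\big(\rho(1-\theta^*),\ \mathbf 1-h\big).$$
The constraints of (3) show that both are calibrated, and that they have probabilities $\rho$ and $1-\rho$ in every group. The variance is therefore $(\theta^*)^2\rho(1-\rho)$ in every group. This score is fair and has explained variance $(\theta^*)^2\ge(R^*)^2$.

Its loss is at most $2\rho(1-\rho)(1-(R^*)^2)=(1+R^*)L^*$. Its excess loss is at most $2\rho(1-\rho)R^*(1-R^*)\le1/8$. ∎

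### B.7 Proof of Theorem 3

We use centered values $u=2v-1$. A group with rows $(a,b)$ is described by $(a,c)$, where $c=2b-a$. A pair $(a,c)$ defines a group of base rate $1/2$ exactly when
$$|c|\le a\ \text{ entrywise},\qquad a\cdot\mathbf 1=1,\qquad c\cdot\mathbf 1=0.$$
A bin $(u,x)$ is calibrated in this group when $c\cdot x=u\,a\cdot x$. A calibrated score is fair when $\sum_ju_j^2\,a\cdot x^j$ is the same in all groups, and this common value is $R(V)$.

Fix a rational $\delta$ with $0<\delta\le\min\{\varepsilon/3,(1-r)/4\}$, and put
$$\mu=\delta r(1-r)/3,\qquad\kappa=\mu r^2/2.$$

**A system with one parameter.** Let $y\in\mathbb R^N$, $N=4d+4$, consist of the coordinates of $\mathcal Q_\Phi$ and three further coordinates $y_0,y_1,y_2$. Impose all constraints of $\mathcal Q_\Phi$, homogenized by $y_0$, together with
$$y_\omega=y_0,\qquad y_1=(\delta-1)y_0+\delta y_t,\qquad y_2=(\delta-1)y_t+\delta y_q.$$
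Write these constraints as $F_h(y)\ge0$ for $h\in[J]$, using two inequalities for each equation. After division by $32$, the absolute values of the coefficients of each linear form $F_h$ sum to at most one. Consider the system
$$F_h(y)\ge0\ \ (h\in[J]),\qquad y_1=uy_0,\qquad y_2=uy_t,\qquad y_0>0.\tag{11}$$

Suppose (11) has a solution for some $u$, and normalize $y_0=1$. Then $u=\delta-1+\delta y_t$, and the two expressions for $y_2$ give $y_q=y_t^2$. Since $y_\omega=1$, Lemma 4(b) shows that $\Phi$ is satisfiable.

Conversely, if $\Phi$ is satisfiable, Lemma 4(a) gives a solution $(u_*,y^*)$ with
$$y_0^*=1,\qquad\|y^*\|_\infty\le1,\qquad\delta-1\le u_*\le2\delta-1<-r.$$

**The instance.** The features are $f_1,f_2,f_3$, a pair $i^\uparrow,i^\downarrow$ for each coordinate $i$ of $y$, and $g_0,\dots,g_J$. The first two groups are those of Section 4, with one feature split into $2N$ copies:

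| Group | Feature | Mass $a$ | Ratio $c/a$ |
|---|---|---|---|
| 1 | $f_1$ | $r/(1+r)$ | $-1$ |
| 1 | each $i^\uparrow$, $i^\downarrow$ | $1/(2N(1+r))$ | $r$ |
| 2 | $f_2$ | $1/(1+r)$ | $-r$ |
| 2 | $f_3$ | $r/(1+r)$ | $1$ |

Let $(\bar a,\bar c)$ be the average of these two groups. For a bin vector $x$, define $y(x)$ by $y_i(x)=(x(i^\uparrow)-x(i^\downarrow))/2$. Consider the following pairs $(\alpha,\gamma)$ of linear forms in $x$:
$$\begin{aligned}
\text{(I)}\quad&\alpha\cdot x=x(g_h)-x(f_2)-F_h(y(x)),&&\gamma=0\qquad(h\in[J]),\\
\text{(II)}\quad&\alpha\cdot x=x(g_0)-(1+\kappa)x(f_2)+\kappa x(f_1)-y_0(x),&&\gamma=0,\\
\text{(III)}\quad&\alpha\cdot x=y_0(x),&&\gamma\cdot x=y_1(x),\\
\text{(IV)}\quad&\alpha\cdot x=y_t(x),&&\gamma\cdot x=y_2(x).
\end{aligned}$$
For each pair, add the group $(\bar a+\eta\alpha,\ \bar c+\eta\gamma)$, where $\eta=(1-r)/(16N)$.

These groups are valid. All forms vanish at $x=\mathbf 1$. On $f_1$, $f_3$, and $g_0,\dots,g_J$, we have $\alpha\ge0$ and $\gamma=0$. On every other feature, $|\alpha|+|\gamma|\le2$ and $\bar a-|\bar c|\ge(1-r)/(8N)=2\eta$.

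All probabilities have a common denominator of size $O(N)$, with a constant depending only on $r$ and $\delta$. The instance can therefore be listed with $O(N)$ people per group. Any smaller $\eta>0$ is also valid. The ratios $c/a$ at a given feature differ between groups by $O(\eta N)$, which gives Remark 2.

For a bin calibrated in groups 1 and 2, calibration in an added group is equivalent to
$$\gamma\cdot x=u\,\alpha\cdot x.\tag{12}$$

**Unsatisfiable formulas.** Let $(u,x)$ be a bin of a fair score with positive mass in group 1. Then $u$ is a weighted average of $-1$ and $r$, so $u\le r$.

Suppose $u<-r$. Calibration in group 1 forces $x(f_1)>0$, and calibration in group 2 forces $x(f_2)=x(f_3)=0$. Since $u\ne0$, equation (12) for (I) and (II) gives
$$F_h(y(x))=x(g_h)\ge0,\qquad y_0(x)=x(g_0)+\kappa x(f_1)>0.$$
Together with (III) and (IV), this makes $(u,y(x))$ a solution of (11), which is impossible.

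Thus group 1 receives only values with $|u|\le r$, and $R^*\le r^2$.

**Satisfiable formulas.** We construct a fair score with five bins, indexed by their values
$$u\in\mathcal U=\{u_*,-r,0,r,-u_*\}.$$
We call $-r,0,r$ the *inner* values. Let $\pi$ mix the mean-zero distribution on $\{u_*,r\}$, with weight $1-\delta$, and the uniform distribution on the inner values, with weight $\delta$. Let $\pi'(u)=\pi(-u)$. Both distributions have mean zero, and $\pi(-u_*)=\pi'(u_*)=0$. Their common second moment is
$$R_0\ge(1-\delta)\,r\,|u_*|\ge(1-\delta)(1-2\delta)r\ge r-\varepsilon.$$

Next, define $\lambda:\mathcal U\to\mathbb R$ by
$$\lambda(u_*)=1,\qquad\lambda(-u_*)=0,\qquad\lambda(0)=\frac{u_*^2}{r^2}-1,\qquad\lambda(\pm r)=-\frac{u_*(u_*\pm r)}{2r^2}.$$
On the inner values, $-\lambda$ gives the Lagrange interpolation weights at $u_*$. Hence
$$\sum_{u\in\mathcal U}\lambda(u)=\sum_{u\in\mathcal U}u\lambda(u)=\sum_{u\in\mathcal U}u^2\lambda(u)=0,\qquad|\lambda(u)|\le r^{-2}.\tag{13}$$
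Let $y^u$ agree with $\kappa\lambda(u)y^*$, except that $y^u_1=uy^u_0$ and $y^u_2=uy^u_t$. Then
$$y^{u_*}=\kappa y^*,\qquad y^{-u_*}=0,\qquad\sum_uy^u=0,\qquad\|y^u\|_\infty\le\mu/2.$$

Define the bin vectors by
$$x^u(f_1)=\pi(u)\Big(1-\frac ur\Big),\qquad x^u(f_2)=\pi'(u)(1-u),\qquad x^u(f_3)=\pi'(u)\Big(1+\frac ur\Big),$$
$$x^u(i^\uparrow)=\pi(u)(1+u)+y^u_i,\qquad x^u(i^\downarrow)=\pi(u)(1+u)-y^u_i,$$
$$x^u(g_h)=x^u(f_2)+F_h(y^u)\ \ (h\in[J]),\qquad x^u(g_0)=(1+\kappa)x^u(f_2)-\kappa x^u(f_1)+y^u_0.$$
Note that $y(x^u)=y^u$. The vectors sum to $\mathbf 1$, because $\pi$ and $\pi'$ have mean zero and $\sum_uy^u=0$.

*Non-negativity.* The entries at $f_1,f_2,f_3$ are non-negative, since $\pi$ is supported on $[-1,r]$ and $\pi'$ on $[-r,1]$. In particular, $x^u(f_1)\le1$. For the other entries, there are three cases.

- If $u$ is inner, then $\pi(u)(1+u)$ and $x^u(f_2)$ are at least $\delta(1-r)/3\ge\mu$. Each of $|y_i^u|$, $|F_h(y^u)|$, and $\kappa x^u(f_1)$ is at most $\mu/2$. All entries are therefore non-negative.
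- If $u=u_*$, then $\pi(u)(1+u)\ge(1-\delta)r\delta/2\ge\mu$, which covers the paired features. Also $x^u(f_2)=0$, so $x^u(g_h)=\kappa F_h(y^*)\ge0$ and $x^u(g_0)=\kappa(1-x^u(f_1))\ge0$.
- If $u=-u_*$, then $\pi(u)=0$ and $y^u=0$, and the claim is immediate.

*Calibration.* Direct substitution gives $a\cdot x^u=\pi(u)$ and $c\cdot x^u=u\pi(u)$ in group 1. The same identities hold with $\pi'$ in group 2. Forms (I) and (II) vanish on every $x^u$, and the definition of $y^u$ gives (12) for (III) and (IV). All groups are therefore calibrated.

*Balance.* Groups 1 and 2 have second moment $R_0$. An added group has second moment
$$R_0+\eta\sum_uu^2\,\alpha\cdot x^u.$$
The sum is zero for (I) and (II). For (III) and (IV), it is a multiple of $\sum_uu^2\lambda(u)$, which is zero by (13). The score is fair, and $R^*\ge r-\varepsilon$.

**Consequences for the loss.** Satisfiable formulas give $L^*\le(1-r+\varepsilon)/2$, and unsatisfiable formulas give $L^*\ge(1-r^2)/2$. Taking $r$ close to $1$ and then $\varepsilon$ small makes the ratio of these bounds exceed $2-\varepsilon'$. Taking $r=1/2$ and $\varepsilon$ small makes their difference exceed $1/8-\varepsilon'$. An algorithm with either guarantee would therefore decide satisfiability. ∎
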